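# TrueRate: Adaptive Single-Rate DeFi Lending That Is Truthful in Expectation for Users of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A lending pool that learns its interest rate from its users rewards them for withholding demand or supply. We show that this incentive can be removed exactly while everyone still trades at one rate. Users are risk-neutral and act on one side of the pool. Each has a private outside rate and a private capacity of at most $\delta$, which cannot be overstated. The pool may randomize its rate and fill requests pro rata.

With one limit order per user, we give a rule that is dominant-strategy truthful in expectation and holds utilization at its target. On every order book it keeps, in expectation, a fraction $1-3\delta/V^*$ of the market-clearing volume $V^*$ and of the optimal gains from trade. A second rule stays truthful when users split their orders across any number of accounts. Its loss is larger by a logarithmic factor, provided that rates lie on a finite grid or the curves have bounded slope up to small jumps.

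We also give a controller that sees only noisy totals. In sufficiently deep pools, with outside rates fixed within each epoch, truthful behavior is an equilibrium under any discounting. It tracks the clearing rate when demand is elastic, slopes are bounded and the market is stationary within the epoch. Finally, if excess demand falls with slope at least $a$, our first rule has expected rate error at most $3\delta/a$, and every truthful, non-wasteful protocol has worst-case error at least $\delta/(12a)$.

## 1 Introduction

**One rate for everyone.** A DeFi lending pool charges all borrowers the same rate and shares the interest among its lenders. When that rate responds to demand, a large borrower can borrow less in order to pay less on the remainder. Lenders have the opposite incentive. This is called strategic withholding in lending [2] and demand reduction in auction theory [3].

**Adaptivity versus robustness.** Bastankhah, Nadkarni, Wang and Viswanath [1] identify this as the main obstacle to adaptive lending. Static curves limit manipulation but miss the market-clearing rate. Their learning controller finds that rate, but it is guaranteed to be truthful only for infinitesimal users, and their bound on its manipulation diverges as the other users become inelastic. They observe that the VCG auction would be truthful but needs personalized prices, and they ask whether a peer-to-peer layer could implement something like it.

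We show that, for users of bounded size, truthfulness in expectation needs neither personalized prices nor such a layer.

**Why a random rate helps.** Suppose that a borrower of capacity $q\le\delta$ withholds $\Delta$. Suppose also that this multiplies its chance of being served at each favorable rate by at most $e^{\Delta/\delta}$. Then withholding cannot pay, because

$$(q-\Delta)\,e^{\Delta/\delta}\le q\,e^{-\Delta/q+\Delta/\delta}\le q. \tag{1}$$

The difficulty is that the premise must hold at each rate separately. A borrower gives up almost nothing by withholding just below its outside rate, so doing that must not make lower rates more likely. Lenders impose the mirror-image constraint on the same distribution. Our rules meet both constraints and still concentrate near the clearing rate.

Appendix B discusses related work.

### 1.1 Our Contributions

All results concern the risk-neutral, one-sided users of Section 2, whose capacities are at most $\delta$ and cannot be overstated.

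**A truthful single rate on every book** (Theorems 1 and 4). With one order per user, the *pivot rule* is dominant-strategy truthful in expectation and loses at most $3\delta$ of expected volume. It needs no elasticity, prior or subsidy. The best earlier single-price guarantee we know for private quantities is a loss of $O(\sqrt{\delta V^*}+\delta)$, due to Chen and Peng [5]. Their market also contains an automated market maker, and their incentive guarantee holds for every random seed. Under those requirements they prove that the square root is necessary.

**Truthfulness with any number of accounts** (Theorems 2 and 4). The *two-clock rule* is a closed-form distribution over rates that reads only the aggregate curves. Splitting orders cannot help. Its expected loss is $O(\delta\log(NQ/\delta)+\delta)$ on every book of total size at most $Q$ on a grid of $N$ rates. A similar bound holds for real-valued rates and curves of bounded slope.

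**A truthful controller without orders** (Theorems 3 and 5). The *bracket controller* posts one rate per block and observes noisy totals. If marginal requests are filled to a known extent and outside rates are constant within epochs, truthful play is optimal against any non-reactive market, for any discounting. With elastic demand and bounded slopes, it tracks an interior clearing rate in every epoch during which the market is stationary.

**The cost of truthfulness** (Theorem 6). For non-wasteful protocols, a rate error of order $\delta/a$ is unavoidable, so the pivot rule is optimal up to a constant. The logarithm in the two-clock rule is necessary among pooled rules that share its stronger, ordinal form of truthfulness.

## 2 Problem formulation

### 2.1 Market participants and pool mechanics

We adopt the users of [1]. Rates lie in $I=[r_{\min},r_{\max}]$, an interval of length $R$. The target utilization is $U^*$. Each user has a *size* $q\le\delta$ and a *threshold* $v\in I$. Only the bound $\delta$ is public, and we put $\tau=2\delta$.

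**Borrowers.** A borrower's size is its capacity, and its threshold is its outside rate. Borrowing $y\le q$ at rate $r$ gains $y(v-r)$.

**Lenders.** A lender with capacity $L$ and outside rate $r^l$ has size $q=U^*L$ and threshold $v=r^l/U^*$. At utilization $U^*$, a deposit earns the effective rate $rU^*$. Depositing $y/U^*$ therefore gains $y(r-v)$.

**Curves.** The demand $D(r)$ is the total size of borrowers with $v\ge r$. The supply $S(r)$ is the total size of lenders with $v\le r$. Excess demand is $Z=D-S$. The pivot rule takes a finite book. The other protocols accept any bounded monotone curves, including linear ones.

**Protocol.** The pool selects one rate. If the active demand and supply are $D$ and $S$, it fills the fractions

$$\varphi^b=\frac{S}{\max\{D,S,\tau\}},\qquad \varphi^l=\frac{D}{\max\{D,S,\tau\}} \tag{2}$$

of each active borrow request and deposit, respectively. The rest stays in the outside market. This partial filling is our one change to the pool mechanics of [1].

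The volume lent is $D\varphi^b=S\varphi^l$. So whenever anything is lent, utilization is exactly $U^*$ and lenders receive exactly the interest that borrowers pay.

### 2.2 Users' incentives

An *order* consists of a limit rate and a size. The truthful order is $(v,q)$. A user submits orders on its own side only, of total size at most $q$. The same capacity constraint appears in [1], and it reflects the need to escrow deposits or collateral. Orders are fixed before the protocol draws its randomness.

A rule is *truthful* if the truthful order maximizes expected gain among single orders, whatever the other users submit. It is *split-proof* if that order is also optimal among all finite collections of orders.

When the pool only posts rates, truthful behavior means requesting full capacity at acceptable rates and nothing at other rates.

### 2.3 Protocol objectives

**Demand-supply balancing.** A clearing rate $r^*\in I$ has $Z\ge0$ to its left and $Z\le0$ to its right. As in [1], the *Rate Deviation* is $\mathbb E|r-r^*|$.

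We also use two benchmarks that remain meaningful without elasticity. The first is the clearing volume $V^*=\sup_x\min\{D(x),S(x)\}$. The second is $\mathrm{OPT}$, the largest total gain of any allocation with utilization $U^*$. A rule *loses at most* $\varepsilon$ on a book with $V^*>0$ if

$$\mathbb E[\text{volume}]\ge V^*-\varepsilon \qquad\text{and}\qquad \mathbb E[\text{total gain}]\ge(1-\varepsilon/V^*)\,\mathrm{OPT}.$$

Some guarantees use the following conditions.

- A monotone curve is *$a$-elastic* if it changes by at least $a(y-x)-\delta$ over every $[x,y]\subseteq I$.
- A book is *$\Lambda$-regular* if $Z(r_{\min})\ge0\ge Z(r_{\max})$ and $Z(x)-Z(y)\le\Lambda(y-x)+2\delta$ for all $x<y$.

We always take $\Lambda\ge\tau/R$, and $\Lambda\ge a$ when both appear. By monotonicity, the regularity bound also applies to the changes in $D$ and $S$ separately.

**Adversarial robustness.** The *Adversarial Impact* [1] is the worst-case expected gap between the rates set under truthful and under optimal play. We compare the two using the same random draws, and we let indifferent users act truthfully. A truthful protocol then has Adversarial Impact zero.

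### 2.4 Baseline

The learning controller is abstracted in [1, Section 4.1] as an auction that collects orders and chooses the rate that best balances them.

Consider what happens when the rate clears the market exactly. Take inelastic supply $L$, inelastic demand $L-\delta/2$, and one further borrower $(v,\delta)$. The truthful rate is $v$. Withholding slightly more than $\delta/2$ drops it to $r_{\min}$. The manipulation is thus $v-r_{\min}$, however small $\delta$ is.

## 3 Protocol design

This section evaluates each protocol under truthful behavior, which Section 4 justifies. Proofs are in Appendix C.

### 3.1 The pivot rule

Sort the $n$ orders by increasing limit. At equal limits, put lenders first and then use a fixed priority over users. Let $D_k$ be the total size of borrow orders in positions after $k$. Let $S_k$ be the total size of lend orders in positions up to $k$. The sequence $Z_k=D_k-S_k$, for $0\le k\le n$, decreases at each step by the size of order $k$.

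1. Draw $\xi$ with density $e^{-|\xi|/\tau}/(2\tau)$.
2. If $Z_k<\xi\le Z_{k-1}$, order $k$ is the *pivot*, and its limit becomes the rate.
3. Activate the borrowers after the pivot and the lenders before it, and fill them by (2). The pivot does not trade.

If $\xi>Z_0$, the rate is $r_{\min}$. If $\xi\le Z_n$, it is $r_{\max}$. In these two cases nothing is lent.

**Theorem 1.** *On every book of orders of size at most $\delta$, the pivot rule loses at most $3\delta$. If $Z$ is $a$-elastic, its Rate Deviation is at most $3\delta/a$.*

### 3.2 The two-clock rule

Under the pivot rule, a user with two accounts could let one set the rate while the other borrows. A permissionless pool needs a rule that does not rely on identities. Define

$$\alpha(x)=\int_{r_{\min}}^{x}e^{-D(y)/\tau}\,dy,\qquad \beta(x)=\int_{x}^{r_{\max}}e^{-S(y)/\tau}\,dy.$$

Draw the rate from the distribution

$$\Pr[r\le x]=\frac{\alpha(x)}{\alpha(x)+\beta(x)}. \tag{3}$$

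Then activate all orders that accept $r$, and fill them by (2).

One can picture a borrowers' clock rising from $r_{\min}$ and a lenders' clock falling from $r_{\max}$. Each moves faster where its own side is larger, and the rate is the point where they meet. The essential feature of (3) is that it uses demand only below $x$ and supply only above $x$.

**Rates on a grid.** Suppose that all thresholds and limits belong to $\{p_1<\dots<p_N\}$. We then run the rule on positions $t\in[0,N]$, where each $t\in[j-1,j)$ stands for the rate $p_j$. A lend order with limit $p_j$ enters linearly over $[j-1,j-\tfrac12]$. A borrow order with limit $p_j$ leaves linearly over $[j-\tfrac12,j]$.

**Theorem 2.** *The two-clock rule has the following guarantees.*

1. *On a $\Lambda$-regular book, put $K=\Lambda R/\tau$. For every $z\ge0$,*
$$\Pr\big[|Z(r)|>z\big]\le 2e^2K\,e^{-z/\tau}.$$
*Consequently $\mathbb E|Z(r)|\le2\delta(\ln K+4)$, and the rule loses at most $2\delta(\ln K+4)$.*
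2. *If in addition $Z$ is $a$-elastic, the Rate Deviation is at most $(2\ln K+9)\,\delta/a$.*
3. *If the book is $\Lambda$-regular and both $D$ and $S$ are $a$-elastic, parts 1 and 2 also hold with $K=2\Lambda/a$.*
4. *On a grid of $N$ rates, the rule loses at most $2\delta(\ln(NQ/\delta)+4)$ on every book of total size at most $Q$, where $Q\ge\delta$.*

Neither rule has any memory, so both adapt to a new market in a single round.

### 3.3 Interest rate controller

Suppose now that the pool takes no limit orders. In each block it posts a rate, fills the resulting requests by (2), and observes the two requested totals with additive noise.

**Shrinking a bracket.** The bracket controller works in epochs. It maintains an interval intended to contain $r^*$. It measures demand slightly below that interval and supply slightly above it, and then removes one end at random. It spends more blocks on narrow intervals than on wide ones. Appendix A gives the algorithm.

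**Parameters.** The inputs are slope bounds $a\le\Lambda$, a noise level $\nu$, and a depth parameter $\mu\in(0,1]$ defined in Section 4.2. Put

$$\theta=\frac a{8\Lambda},\qquad h_0=\frac{8\delta}{a\theta\mu},\qquad W=\left\lfloor\frac{R}{(1+2\theta)h_0}\right\rfloor,\qquad h=\frac{R}{(1+2\theta)W}.$$

We assume that $\delta$ is small enough to make $W\ge1$, so that $h_0\le h<2h_0$. The initial bracket is $J=[r_{\min}+\theta Wh,\ r_{\max}-\theta Wh]$. It has length $Wh$ and contains the middle 80% of $I$. Finally, put

$$M=\max\{W(W+1),\ (\nu/\delta)^2\ln(2W)\}.$$

**Theorem 3.** *An epoch lasts at most $4M$ blocks. Suppose that during an epoch the book is fixed and $\Lambda$-regular, $D$ is $a$-elastic, $r^*\in J$, and the observation errors are independent $\mathcal N(0,\nu^2)$. Then the Rate Deviation, averaged over the epoch, is at most*

$$h\,\big(12\ln(W+1)+1\big)=O\!\left(\frac{\Lambda}{a\mu}\cdot\frac{\delta}{a}\,\log\frac{aR}{\delta}\right).$$

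The curves need not be linear, and supply may be completely inelastic. The bound applies in the first full epoch after the market changes.

## 4 Adversarial analysis

### 4.1 Rules based on orders

**Theorem 4.** *For every user of size at most $\delta$, whatever the other users submit:*

1. *The pivot rule is truthful.*
2. *The two-clock rule is split-proof. So is its grid version, for thresholds on the grid.*

*Hence both rules have Adversarial Impact zero. For the continuous two-clock rule, if the opposite curve is positive throughout $I$, every best response agrees with the truthful order at almost every rate.*

The proof establishes the premise of (1) at each favorable rate. Withholding $\Delta$ multiplies the probability of that rate by at most $e^{\Delta/\tau}$, and it multiplies the fill by at most the same factor.

No elasticity or regularity is needed, and all users may be strategic at once. Since the rules have no memory, truthful play in every round is also an equilibrium of the repeated game.

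### 4.2 The bracket controller

Call the pool *$\mu$-deep* for a user if, in every block and at every rate in $I$, raising its request from $d'$ to $d\le\delta$ raises its filled amount by at least $\mu(d-d')$.

For example, suppose that the other users' demand and supply always lie in $[L,cL]$ with $L\ge2\delta$. Differentiating the filled amount shows that $\mu=4/(9c)$ works.

**Theorem 5.** *Consider a user whose threshold is constant within each epoch, whose sizes $q_t\le\delta$ may vary, and for whom the pool is $\mu$-deep. Let the other users' monotone curves and the additive noise vary arbitrarily with time, but suppose that they and the $q_t$ are fixed independently of the play. Then truthful behavior maximizes the user's expected gain in every epoch, for any nonnegative, nonincreasing weights on blocks.*

In particular, if all users meet these conditions, truthful play is an equilibrium. This holds even for undiscounted users who know the future market. If the slope bounds $a$ and $\Lambda$ are wrong, accuracy may suffer but incentives do not.

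The reason is that the lowest available rate rises at every stage. A borrower for whom withholding is cheap is about to be priced out, so few blocks remain in which it could benefit.

### 4.3 The cost of truthfulness

A pool that never lends is truthful, so a lower bound must exclude it. Call a book *balanced* if, at every rate, $D$ and $S$ are at least $6\delta$ and within a factor two of each other. Call a protocol *non-wasteful* if on balanced books it refuses, in expectation, at most half of any truthful borrower's capacity. Only refusals at rates strictly below the borrower's threshold are counted. All three of our protocols are non-wasteful.

For the second bound we need two more terms.

- A rule is *pooled* if it depends only on $D$ and $S$, and fills all borrow orders with limit above the rate in the same proportion.
- A rule is *ordinally truthful* if, for every $x<v$, the truthful order maximizes a borrower's expected amount borrowed at rates at most $x$, among all collections of orders within its capacity.

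The two-clock rule has both properties, as the proof of Theorem 4 shows.

**Theorem 6.**

1. *Let $R>\delta/a$. Every truthful, non-wasteful single-rate protocol has Rate Deviation at least $\delta/(12a)$ on some market consisting of one borrower and linear curves whose excess demand has slope $-a$. This includes controllers, with gains and deviations averaged over a fixed horizon.*
2. *For every non-wasteful, pooled, ordinally truthful rule, some $\Lambda$-regular book has*
$$\mathbb E|Z(r)|\ge\frac{\delta}{16}\left(\left\lfloor\tfrac12\log_2\frac{\Lambda R}{\delta}\right\rfloor-1\right).$$

For rules defined only on finite books, part 1 holds as a supremum over staircase approximations of the linear curves.

## 5 Evaluation

Our comparison is analytical. We use the setting of [1, Section 4.1], which has linear demand of slope $-a$, inelastic supply, one large borrower and one large lender. Let both large users have size at most $\delta$. Assume that $aR\ge2\delta$ and that $Z$ changes sign in $I$. The book is then $a$-regular, and $D$ is $a$-elastic. The controller's row also requires the conditions of Theorems 3 and 5.

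| Protocol | Input | Adversarial Impact | Rate Deviation under truthful play |
|---|---|---|---|
| Learning controller as an auction [1] | orders | at most $\delta/a$, can be positive | $0$ |
| Pivot rule (finite approximations) | one order per user | $0$ | at most $3\delta/a$ |
| Two-clock rule | any orders | $0$ | at most $\left(2\ln\frac{aR}{2\delta}+9\right)\delta/a$ |
| Bracket controller | noisy totals | $0$ | $O\!\left(\frac{\delta}{a\mu}\log\frac{aR}{\delta}\right)$ |
| Any truthful, non-wasteful protocol | any | $0$ | at least $\delta/(12a)$ in the worst case |

The scale $\delta/a$ found in [1] is therefore intrinsic, but it need not take the form of manipulation. It can be paid as noise from a public distribution. When $a=0$, as in Section 2.4, the pivot rule remains truthful and still loses at most $3\delta$.

## 6 Conclusion

**Adaptivity and robustness.** For users of bounded size, a pool can follow the market, charge one rate and make withholding unprofitable in expectation. With one order per user, the loss is at most three times the bound on user size. Allowing many accounts adds a logarithmic factor on grids and on regular books.

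**Limitations and future work.** The incentive results do not cover users larger than $\delta$, risk-averse users, users active on both sides, or cartels whose members have different thresholds. Exact collusion resistance is known to be very restrictive in related auction models [16]. The protocols need unpredictable randomness and uncensored orders. As in [1], we ignore the cost of moving funds between markets.

The constants in the controller are large, and we have not tested any of the protocols on data. We do not know whether the logarithm in Theorem 3 is necessary, or whether Theorem 6(2) extends to all split-proof rules.

## Appendix A. Details for our algorithms

**Sampling the two-clock rule.** Draw $\omega$ uniformly from $(0,1)$ and solve $(1-\omega)\alpha(r)=\omega\beta(r)$. For a finite book both sides are piecewise linear, so sorting the orders and scanning them suffices.

**One epoch of the bracket controller.** Set $x=\min J$. For $w=W,W-1,\dots,1$, perform stage $w$, whose bracket is $[x,x+wh]$.

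1. Put $m_w=\left\lceil\frac{M}{w(w+1)}\right\rceil$, $\ \ell=x-\theta wh$ and $u=x+(1+\theta)wh$.
2. Post $\ell$ for $m_w$ blocks, and then post $u$ for $m_w$ blocks.
3. Let $G$ be the mean observed demand in the $\ell$-blocks minus the mean observed supply in the $u$-blocks.
4. Let $p$ be $\frac{2G}{awh}-\frac12$, clipped to $[0,1]$. With probability $p$, increase $x$ by $h$.

Each stage either raises the lower end of the bracket by $h$ or lowers its upper end by $h$. All posted rates lie in $I$. Nothing is carried over to the next epoch.

## Appendix B. Related work

**DeFi lending.** Our user model and our two metrics come from [1]. Withholding against static curves was studied in [2], and attacks on dynamic curves in [18]. Chitra [19] proves regret bounds for adaptive lending. Khan and Cool [20] characterize when a larger deposit cannot reduce a lender's income, which is a different requirement from truthfulness relative to an outside rate.

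**Double auctions.** Excluding the order that sets the price is the idea behind trade reduction [6]. For traders of one unit, SBBA [7] obtains a single price and exact budget balance. Mechanisms for multi-unit traders [8, 9] allow richer valuations than ours but do not use a single price. The same price restriction separates our work from the Sybil-proof clinching mechanisms of [10], which similarly assume that budgets cannot be overstated. Goldberg and Hartline [15] studied the tension between truthfulness and a single price for revenue maximization.

The closest results are those of Peng [4] and Chen and Peng [5]. They combine private quantities with a single price and one order per user. Peng also proves that, in his model, a large loss is unavoidable if overstating quantities must be discouraged. Our theorems do not subsume theirs, since we require truthfulness only in expectation and have no market maker.

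**Techniques.** Laplace noise and exponential weights come from differential privacy [11, 12], where they give approximate truthfulness. Diana et al. [14] apply them to call auctions in that way. Nissim, Smorodinsky and Tennenholtz [13] obtain exact truthfulness by making the direct cost of a lie exceed its influence on the outcome, and (1) follows the same principle. Opposed clocks appear in [6, 9], and making lies costly in repeated posted pricing appears in [17]. The proof of Theorem 6(2) is a packing argument in the style of [21]. To our knowledge, the three protocols and their guarantees are new.

## Appendix C. Proofs

### C.1 Preliminary facts

**Lemma 7.**

1. *Reducing active demand by $\Delta$ multiplies $\varphi^b$ by at most $e^{\Delta/\tau}$. The same holds for active supply and $\varphi^l$.*
2. *Suppose that all users who strictly gain at rate $r$ are fully active, and that none who strictly lose are active. If the active totals satisfy $\max\{D,S\}\ge V^*\ge\tau$, then the volume is at least $V^*-|D-S|$ and the total gain is at least $(1-|D-S|/V^*)\,\mathrm{OPT}$.*
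3. *Suppose that $Z$ is $a$-elastic, that $Z\ge z$ to the left of $r$, and that $Z\le z$ to the right of $r$. Then $a|r-r^*|\le|z|+\delta$.*

*Proof.* (1) Let $m=\max\{D-\Delta,S,\tau\}$. Then $\max\{D,S,\tau\}\le m+\Delta\le me^{\Delta/\tau}$.

(2) The volume is $\min\{D,S\}=\max\{D,S\}-|D-S|$. Both fills are at least

$$\frac{\min\{D,S\}}{\max\{D,S\}}\ge1-\frac{|D-S|}{V^*}.$$

The total gain equals

$$\varphi^b\sum_{\text{borrowers}}q(v-r)^+ +\varphi^l\sum_{\text{lenders}}q(r-v)^+.$$

Interest cancels in any allocation with utilization $U^*$, so the total gain of such an allocation can be evaluated at the rate $r$. The two sums therefore add up to at least $\mathrm{OPT}$.

(3) If $r<x<y<r^*$, then $z\ge Z(x)\ge Z(x)-Z(y)\ge a(y-x)-\delta$. Let $x\downarrow r$ and $y\uparrow r^*$. The case $r>r^*$ is symmetric. ∎

Every loss bound that we claim exceeds $\tau$, so it is trivial if $V^*<\tau$. In proving these bounds we assume $V^*\ge\tau$.

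### C.2 Proof of Theorem 1

Fix $x\in I$. The lenders with limit at most $x$ and the borrowers with limit below $x$ together form a prefix of the sorted list. Hence $(D(x),S(x))=(D_j,S_j)$ for some $j$. Since $D_i$ is nonincreasing and $S_i$ is nondecreasing, it follows that $\max\{D_i,S_i\}\ge V^*$ for every $i$.

Suppose that order $k$ is the pivot. The active totals are $(D_k,S_{k-1})$. This pair equals $(D_k,S_k)$ if the pivot is a borrower, and $(D_{k-1},S_{k-1})$ if it is a lender. Both $Z_k$ and $Z_{k-1}$ are within $\delta$ of $\xi$, so the active totals differ by at most $|\xi|+\delta$. Lemma 7(2) gives

$$\text{volume}\ge V^*-|\xi|-\delta,\qquad \text{total gain}\ge\left(1-\frac{|\xi|+\delta}{V^*}\right)\mathrm{OPT}.$$

If there is no pivot, then $|\xi|\ge V^*$, because $Z_0\ge V^*$ and $Z_n\le-V^*$. Both inequalities then hold trivially. Since $\mathbb E|\xi|=2\delta$, the rule loses at most $3\delta$.

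The same argument bounds the expected fills below by $1-3\delta/V^*$, so the rule is non-wasteful.

Finally, the prefix description shows that $Z\ge\xi$ to the left of the chosen rate and $Z\le\xi$ to its right. Lemma 7(3) gives $a\,\mathbb E|r-r^*|\le3\delta$. ∎

### C.3 Proof of Theorem 2

The right side of (3) is continuous and increases from $0$ to $1$. It is therefore a distribution function, which we call $F$.

**Part 1.** Since $K\ge1$, the tail bound is trivial for $z<2\tau$. Let $z\ge2\tau$, and take any $x$ with $Z(x)>z$. Regularity gives

$$2\tau<Z(x)-Z(r_{\max})\le\Lambda(r_{\max}-x)+\tau,$$

so $x+\tau/\Lambda\in I$. On $[x,x+\tau/\Lambda]$ we have $S\le S(x)+2\tau$. Therefore

$$\beta(x)\ge\frac{\tau}{\Lambda}\,e^{-2}e^{-S(x)/\tau},\qquad \alpha(x)\le R\,e^{-D(x)/\tau},$$

where the second bound uses monotonicity of $D$. It follows that $F(x)\le\alpha(x)/\beta(x)\le e^2Ke^{-z/\tau}$.

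The set $\{Z>z\}$ is an initial interval of $I$ and $F$ is continuous, so $\Pr[Z(r)>z]\le e^2Ke^{-z/\tau}$. Reflecting $I$ and exchanging the two sides bounds the other tail. Integrating gives

$$\mathbb E|Z(r)|\le\int_0^\infty\min\{1,2e^2Ke^{-z/\tau}\}\,dz=\tau\big(\ln(2e^2K)+1\big)\le\tau(\ln K+4).$$

Monotonicity gives $\max\{D(r),S(r)\}\ge V^*$ at every rate. Lemma 7(2) now yields the loss bound.

**Part 2.** Apply Lemma 7(3) with $z=Z(r)$, and take expectations.

**Part 3.** Elasticity gives $D(y)\ge D(x)+a(x-y)-\delta$ for $y\le x$. Hence

$$\alpha(x)\le e^{1/2}\,\frac{\tau}{a}\,e^{-D(x)/\tau}.$$

The analogous bound holds for $\beta$. So $2\tau/a$ can replace $R$ in the argument above.

**Part 4.** As a function of position, $Z$ is $2Q$-Lipschitz on $[0,N]$, and $Z(0)\ge0\ge Z(N)$. The bound on $\mathbb E|Z|$ from part 1 therefore applies with $K=NQ/\delta$.

The supremum defining $V^*$ is attained at some $p_j$. At position $j-\frac12$ the active totals are exactly $D(p_j)$ and $S(p_j)$. By monotonicity, the larger active total is at least $V^*$ at every position. Only indifferent users are ever partially active, so Lemma 7(2) applies. ∎

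### C.4 Proof of Theorem 3

Since $M\ge W(W+1)$, we have

$$\frac{M}{w(w+1)}\le m_w\le\frac{2M}{w(w+1)}.$$

The epoch length $2\sum_wm_w$ therefore lies in $[M,4M]$. Note also that $ah\ge64\delta$.

**Noise.** The error in $G$ at stage $w$ is Gaussian with variance $2\nu^2/m_w\le4\nu^2w^2/M$. It exceeds $awh/16$ in absolute value with probability at most

$$2\exp\!\left(-\frac{a^2h^2M}{2048\,\nu^2}\right)\le2\exp\!\left(-\frac{2\delta^2M}{\nu^2}\right)\le\frac1{2W^2}.$$

So with probability at least $1-1/(2W)$, no stage has such an error. Assume this event.

**The bracket follows $r^*$.** Write $y=x+wh$, and note that $3\delta\le awh/16$.

If $r^*<x$, then $D(x)\le S(x)\le S(u)$. Thus

$$D(\ell)-S(u)\le D(\ell)-D(x)\le awh/8+2\delta.$$

It follows that $G\le awh/4$, so $p=0$.

If $r^*>y$, then $D(y)\ge S(y)$. Thus

$$D(\ell)-S(u)\ge[D(x)-D(y)]-[S(u)-S(y)]\ge 7awh/8-3\delta.$$

It follows that $G\ge3awh/4$, so $p=1$.

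Hence $x$ rises only when $x\le r^*$, and $y$ falls only when $y\ge r^*$. Since $r^*\in J$, we have $x\le r^*+h$ and $y\ge r^*-h$ throughout. Both rates posted in stage $w$ are then within $(1+\theta)wh+h\le3wh$ of $r^*$.

**Averaging.** On this event, the average deviation is at most

$$\frac1M\sum_{w=1}^W2m_w\cdot3wh\le12h\sum_{w=1}^W\frac1{w+1}\le12h\ln(W+1).$$

The complementary event contributes at most $R/(2W)\le h$ to the expectation. ∎

### C.5 Proof of Theorem 4

We treat a borrower $(v,q)$. The argument for a lender is its mirror image.

**The pivot rule.** Let the borrower submit an arbitrary limit and the size $q-\Delta$. The relative order of the other users does not depend on this report. The borrower trades only if the pivot is another order $j$ that precedes it.

Whenever $j$ precedes the borrower, the values of $\xi$ that make $j$ the pivot form a fixed interval translated by the reported size. Write $P_j(\Delta)$ for its probability and $\varphi_j(\Delta)$ for the resulting fill. Neither depends otherwise on the reported limit.

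The Laplace density gives $P_j(\Delta)\le e^{\Delta/\tau}P_j(0)$. Lemma 7(1) gives $\varphi_j(\Delta)\le e^{\Delta/\tau}\varphi_j(0)$. Let $v_j$ be the limit of order $j$. Since $2/\tau=1/\delta$, inequality (1) bounds the expected gain:

$$\sum_{j\text{ preceding}}(q-\Delta)\,P_j(\Delta)\,\varphi_j(\Delta)\,(v-v_j)\ \le\ \sum_{j:\,v_j<v}q\,P_j(0)\,\varphi_j(0)\,(v-v_j).$$

The right side is the gain from the truthful order, because pivots with $v_j=v$ contribute zero.

**The two-clock rule.** Let $D$ be the demand curve when the borrower is truthful. Differentiating (3) gives the density

$$f(r)=\frac{e^{-D(r)/\tau}\,\beta(r)+\alpha(r)\,e^{-S(r)/\tau}}{(\alpha(r)+\beta(r))^2}.$$

Any collection of orders defines a nonincreasing schedule $d:I\to[0,q]$. Mark the resulting quantities with tildes. For $r<v$, the withheld amount $\Delta(r)=q-d(r)$ is nonnegative and nondecreasing, and $\tilde D(r)=D(r)-\Delta(r)$. Hence

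$$\alpha(r)\le\tilde\alpha(r)\le e^{\Delta(r)/\tau}\alpha(r),\qquad\tilde\beta(r)=\beta(r).$$

The numerator of $f(r)$ grows by a factor of at most $e^{\Delta(r)/\tau}$, and its denominator does not shrink. Combining this with Lemma 7(1) and inequality (1) gives

$$d(r)\,\tilde\varphi^b(r)\,\tilde f(r)\le(q-\Delta(r))\,e^{\Delta(r)/\delta}\,\varphi^b(r)f(r)\le q\,\varphi^b(r)f(r)\qquad(r<v). \tag{4}$$

Multiply (4) by $v-r$ and integrate over $r<v$. Rates at or above $v$ contribute zero to the truthful gain and at most zero to the deviation. This proves that the rule is split-proof. Integrating (4) over $[r_{\min},x]$ instead proves ordinal truthfulness.

Suppose that $S>0$ throughout $I$. Then the last inequality in (4) is strict wherever $\Delta(r)>0$. Moreover, positive demand on a set of positive measure above $v$ causes a strict loss. This proves the uniqueness statement.

In the grid version, schedules are nonincreasing in position, and the truthful order is fully active at every position whose rate is below $v$. So (4) holds at those positions, and the same argument applies. ∎

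### C.6 Proof of Theorem 5

We again treat a borrower. Fix the other users' curves, the sizes $q_t$ and the noise in every block. Epochs do not affect one another, so consider one epoch.

**One block.** Let $A_t(d,r)$ be the amount filled when the borrower requests $d$ at rate $r$ in block $t$. By (2), it is nondecreasing in $r$. By depth, it is increasing in $d$. Truthful behavior therefore maximizes the current gain, which is then $g_t(r)=A_t(q_t,r)(v-r)^+$. For $r'\le r$,

$$g_t(r')-g_t(r)\le A_t(q_t,r)\big[(v-r')^+-(v-r)^+\big]\le\delta\,(r-r')\,\mathbf 1\{r'<v\}. \tag{5}$$

**Reduction to one stage.** Let $Y_w(x)$ be the expected weighted gain from truthful play in stages $w,\dots,1$, starting with lower end $x$. Put $Y_0=0$. By backward induction, it suffices to rule out a deviation that is confined to stage $w$ and followed by truthful play.

If $v\le\ell$, every remaining rate in the epoch is at least $v$, and no strategy earns more than the truthful gain of zero. So assume $v>\ell$.

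Requests in the $u$-blocks do not affect $G$, so deviating there cannot help. In the $\ell$-blocks the borrower can only withhold. Let $\Delta$ be the total amount withheld over those blocks, and let $\gamma$ be the weight of the last block of the stage. The immediate loss is at least

$$\gamma\,\mu\,\Delta\,(v-\ell). \tag{6}$$

The only later effect is that $p$ falls, by at most $2\Delta/(m_wawh)$. It remains to bound $Y_{w-1}(x)-Y_{w-1}(x+h)$.

**Coupling.** Run two truthful continuations from $x$ and $x+h$, using the same uniform variable for each random decision. In every stage, $G$ is nonincreasing in the lower end of the bracket. So the lower copy moves up whenever the upper copy does. Once the copies meet they stay together, and their distance is always $h$ or $0$.

In stage $w-i$, the lower copy posts only rates that are at least $x-\theta(w-i)h=\ell+i\theta h$. Let $j$ be the number of $i\in\{1,\dots,w-1\}$ with $\ell+i\theta h<v$. Then $j\le(v-\ell)/(\theta h)$. All later weights are at most $\gamma$, so (5) gives

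$$Y_{w-1}(x)-Y_{w-1}(x+h)\le2\gamma\delta h\sum_{i=1}^{j}m_{w-i}.$$

If $j\ge1$, then $w\ge2$, and

$$\sum_{i=1}^jm_{w-i}\le j+M\left(\frac1{w-j}-\frac1w\right)\le j+\frac{Mj}{w}\le j\,(w+2)\,m_w\le2jw\,m_w.$$

The final bound also holds for $j=0$. Therefore

$$Y_{w-1}(x)-Y_{w-1}(x+h)\le\frac{4\gamma\delta\,w\,m_w\,(v-\ell)}{\theta}.$$

Multiplying by the largest possible fall in $p$, the future gain is at most

$$\frac{8\delta}{a\theta h}\,\gamma\,\Delta\,(v-\ell).$$

Since $h\ge h_0=8\delta/(a\theta\mu)$, this does not exceed the loss (6).

For a lender, withholding in the $u$-blocks raises $p$, the filled amount is nonincreasing in the rate, and $u$ falls by at least $\theta h$ in each stage. The same estimates apply with $u-v$ in place of $v-\ell$. ∎

### C.7 Proof of Theorem 6

**Part 1.** Choose $r_0$ and $v=r_0+\delta/a$ in the interior of $I$. Take linear background curves with excess demand $a(r_0-r)$, large enough that the books below are balanced. Add one borrower with threshold $v$.

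If its size is $\delta$, then $r^*=v$. If its size is $\delta/2$, then $r^*=v-\delta/(2a)$. Suppose that the Rate Deviation is at most $\eta$ in both markets.

In the first market, the truthful gain is at most $\delta\,\mathbb E(v-r)^+\le\delta\eta$. The borrower can instead behave exactly as the smaller borrower would, and this reproduces the second market. There, let $\varphi$ be the filled fraction of its request, with $\varphi=1$ when $r\ge v$. Non-wastefulness gives $\mathbb E\varphi\ge1/2$. The deviation earns

$$\frac\delta2\,\mathbb E\big[\varphi\,(v-r)^+\big]\ge\frac\delta2\,\mathbb E\left[\varphi\,\frac{\delta}{2a}-|r-r^*|\right]\ge\frac\delta2\left(\frac{\delta}{4a}-\eta\right).$$

Truthfulness requires this to be at most $\delta\eta$, so $\eta\ge\delta/(12a)$.

For a controller, let each expectation include a uniformly random block of the horizon. For fine staircase approximations, the two clearing rates converge to those above, which gives the same bound in the limit.

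**Part 2.** Let $k=\lfloor\frac12\log_2(\Lambda R/\delta)\rfloor-1$. We may assume $k\ge1$. Put $z=k\delta/4$ and $\varepsilon=\delta/(2\Lambda)$, and take $L$ large.

Book $0$ has supply $L$ with limit $r_{\min}$ and demand $L+z$ with limit $r_{\max}$. Fix $x\in I$ with $x+k\varepsilon<r_{\max}$, and let $E_x=(x,x+k\varepsilon]$. For $1\le i\le k$, obtain book $i$ from book $i-1$ by moving $\delta/2$ of demand from the limit $r_{\max}$ to the limit $x+i\varepsilon$. Book $k$ is balanced and $\Lambda$-regular, and it has $|Z|=z$ outside $E_x$.

For $E\subseteq[r_{\min},r_{\max})$, let $\sigma_i(E)=\mathbb E[\varphi\,\mathbf 1\{r\in E\}]$ on book $i$. Here $\varphi$ is the common fill of borrow orders with limit above the rate.

Suppose, for a contradiction, that book $k$ has $\mathbb E|Z(r)|\le z/4$ for every such $x$. By Markov's inequality, $\Pr[r\in E_x]\ge3/4$ on that book. Non-wastefulness then gives $\sigma_k(E_x)\ge1/4$.

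The rule depends only on the curves, so we may divide each book among users as we wish. We use two divisions.

First, a borrower of size $\delta/2$ and threshold $r_{\max}$ can turn book $i-1$ into book $i$. A borrower of size $\delta/2$ and threshold $x+i\varepsilon$ can do the reverse. Both thresholds exceed $x$, so ordinal truthfulness gives

$$\sigma_i([r_{\min},x])=\sigma_{i-1}([r_{\min},x]).$$

Second, a borrower of size $\delta$ and threshold $r_{\max}$ can turn book $i-1$ into book $i$ by splitting its order in half. Comparing the amounts borrowed at rates up to $x+k\varepsilon$ gives

$$\delta\,\sigma_i([r_{\min},x])+\frac\delta2\,\sigma_i(E_x)\le\delta\,\sigma_{i-1}([r_{\min},x])+\delta\,\sigma_{i-1}(E_x).$$

Together these give $\sigma_i(E_x)\le2\sigma_{i-1}(E_x)$. Hence $\sigma_0(E_x)\ge2^{-k-2}$.

The measure $\sigma_0$ does not depend on $x$ and has total mass at most one. But $\Lambda R/\delta\ge2^{2k+2}$ and $k\le2^{k-1}$, so the number of disjoint windows $E_x$ is at least

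$$\frac{R}{k\varepsilon}-1=\frac{2\Lambda R}{k\delta}-1\ge2^{k+4}-1>2^{k+2}.$$

This is a contradiction. So for some $x$, book $k$ has $\mathbb E|Z(r)|>z/4=k\delta/16$. ∎
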